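# Certified Distributional Lifting for Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional lifting replaces a discrete problem by a continuous one over probability distributions. It produces feasible solutions but no lower bounds, and its complexity guarantee requires a convex lifted problem and a family that nearly reproduces the reference measure. For binary problems with local objectives, we remove these limitations by designing the discrepancy, while keeping the family of independent bits. Our discrepancy adds to the cross-entropy a penalty derived from the exit time of an Ornstein–Uhlenbeck process. Every local minimum of the lifted problem then certifies a bound on the discrete optimum.

The resulting guarantees match those of semidefinite programming, although no semidefinite program is solved. We obtain the optimal Max-Cut gain including its leading constant, a $(2+o(1))\ln\chi$ approximation for quadratic objectives on graphs of chromatic number $\chi$, and the optimal order $k/2^k$ for all Boolean constraint satisfaction problems of arity $k$. An unconditional lower bound shows that the penalty is essentially the best possible. Finally, an annealed lift solves nearly satisfiable Max-Cut instances with at most twice the Goemans–Williamson loss.

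## 1 Introduction

Many scalable methods for binary optimization keep one probability per variable, improve these probabilities by continuous optimization, and sample solutions from the resulting product distribution. Wei and Liang [1] unify such methods as *parametric distributional lifting* (PDL). A PDL scheme minimizes a discrepancy between a parameterized distribution and a reference measure that favors good solutions. They prove that a small discrepancy implies good samples, and that stochastic gradient descent converges when the lifted problem is convex.

Two gaps remain. First, a product distribution is usually far from the reference measure, and the lifted problems of mean-field and multilinear methods are nonconvex. The analysis of [1] then says nothing about the point at which descent stops. Second, samples bound the minimum only from above. The first open problem in [1] asks for a lower-bounding mechanism suited to PDL.

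This paper closes both gaps for unconstrained binary problems with local objectives. At a local minimum, the Hessian condition bounds the curvature of the objective in every free direction, including the direction of the unknown optimum. The bound involves the second derivative of the penalty in the discrepancy. The first-order condition relates the first derivative of the penalty to the quality of the samples. If a suitable differential equation ties the two derivatives together, the quality of the samples bounds the optimum (Theorem 1).

We develop four consequences. First, for quadratic objectives, every local minimum of a fixed lift attains the best asymptotic guarantee available from semidefinite programming (SDP) for the gain over a random assignment (Theorem 2). Second, no separable penalty improves the additive term of this certificate by more than a factor of two, and the standard penalties are exponentially worse (Theorem 3). Third, the certificate extends to objectives of arbitrary arity (Theorem 4). After the penalty is reweighted, it yields Grothendieck-type ratios and the optimal order for Max-$k$-CSP (Theorem 5). Fourth, a temperature-dependent penalty gives the optimal square-root loss on nearly satisfiable instances (Theorem 6). The required points can all be computed in polynomial time.

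Section 2 defines the lifts and states the certificate. Section 3 discusses earlier work. Section 4 treats a fixed discrepancy, Section 5 gives the algorithms, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $w(B)=\sum_{i\in B}w_i$. The principal submatrix of $M$ on $S$ is $M_{SS}$, and $\odot$ is the entrywise product. The set of positive semidefinite matrices with unit diagonal is $\mathcal E$, and $\mathrm{SDP}(A)=\max_{X\in\mathcal E}\langle A,X\rangle$. The standard normal distribution function is $\Phi$.

## 2 Product Lifts and Stable Points

Consider minimizing $f$ over $\{-1,1\}^n$. We work with the payoff $g=-f$ and write $\mathrm{OPT}=\max_x g(x)$. An upper bound on $\mathrm{OPT}$ is thus a lower bound for the minimization problem.

For $\theta\in[-1,1]^n$, let $\pi_\theta$ be the product distribution with mean $\theta$, and let $G(\theta)=\mathbb E_{\pi_\theta}[g]$. For the Boltzmann reference $\mathbb P\propto e^{-f}$, the cross-entropy $\mathrm{CE}(\pi_\theta\|\mathbb P)$ equals $-G(\theta)$ plus a constant.

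**Definition 1 (Separable Lift).** A *separable discrepancy* has the form $D(\pi,\mathbb P)=\mathrm{CE}(\pi\|\mathbb P)+\sum_iR_i(\mathbb E_\pi x_i)$. Up to a constant, its lifted objective is
$$F(\theta)=-G(\theta)+\sum_{i\in[n]}R_i(\theta_i).$$

Our results use only two local tests on $F$.

**Definition 2 (Stable Point).** Let $0\le\eta\le 1/2$. The *free* coordinates of $\theta\in[-1,1]^n$ are $S=\{i:|\theta_i|<1-\eta\}$, and the *frozen* coordinates are $B=[n]\setminus S$. The point $\theta$ is *$\eta$-stable* if
$$\langle\nabla F(\theta),\theta\rangle\le\eta\qquad\text{and}\qquad\nabla^2F(\theta)_{SS}\succeq-\eta I.$$
When the parameter space is $\mathbb R^n$, we require instead $|\langle\nabla F(\theta),\theta\rangle|\le\eta$ and $\nabla^2F(\theta)\succeq-\eta I$.

Every local minimizer is $0$-stable. Stability can be verified with one inner product and one eigenvalue computation.

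**Definition 3 (Exit-Time Penalty).** For $\kappa>0$, let $\varphi_\kappa$ solve
$$\varphi_\kappa''(t)=1+\kappa t\,\varphi_\kappa'(t),\qquad\varphi_\kappa(0)=\varphi_\kappa'(0)=0.\tag{1}$$
The *exit-time lift* with weights $w\in\mathbb R_+^n$ takes $R_i=2w_i\varphi_\kappa$.

The name reflects that $\varphi_\kappa(1)-\varphi_\kappa(t)$ is the mean exit time from $(-1,1)$ of the process with generator $\partial_t^2-\kappa t\,\partial_t$. Explicitly,
$$\varphi_\kappa'(t)=e^{\kappa t^2/2}\int_0^te^{-\kappa u^2/2}\,du.$$
Hence $\varphi_\kappa$ is even, and $\varphi_\kappa''$ is strictly increasing on $[0,1]$. For $t\ge0$ we have $\kappa t\int_0^te^{-\kappa u^2/2}du\ge1-e^{-\kappa t^2/2}$. Therefore
$$c:=\varphi_\kappa''(1-\eta)\ \ge\ e^{\kappa(1-\eta)^2/2}.\tag{2}$$

### 2.1 Curvature Certificate

**Theorem 1.** *Let $G$ be any twice continuously differentiable function on $[-1,1]^n$, and let $\theta$ be $\eta$-stable for the exit-time lift. For every $X\in\mathcal E$,*
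$$\tfrac12\big\langle\nabla^2G(\theta)_{SS},X_{SS}\big\rangle+c\,w(B)\ \le\ \|w\|_1+\tfrac\kappa2\langle\nabla G(\theta),\theta\rangle+\tfrac12(n+\kappa)\eta.\tag{3}$$

In our applications, $X$ describes an optimal solution, and the first term measures its payoff on the free coordinates. The second term pays for the frozen coordinates. Since $c$ is exponentially large in $\kappa$, small weights suffice for this purpose.

## 3 Existing Methods

Table 1 compares our results with the guarantees obtained by solving and rounding an SDP.

| Problem | Guarantee of a product lift | Scheme | SDP counterpart |
|---|---|---|---|
| Max-Cut with optimum $\frac12+\varepsilon$ | cut $\frac12+(1-o(1))\frac{\varepsilon}{2\ln(1/\varepsilon)}$ | any local minimum | same [7, 8] |
| Quadratic form, chromatic number $\chi$ | factor $(2+o(1))\ln\chi$ | reweighted | $O(\log\chi)$ [9, 10] |
| Boolean Max-$k$-CSP | ratio $\Omega(k/2^k)$ | reweighted | $\Omega(k/2^k)$ [12] |
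| Max-Cut with optimum $1-\varepsilon$ | loss $\frac4\pi\arcsin\sqrt\varepsilon$ | annealed | $\frac2\pi\arcsin\sqrt\varepsilon$ for small $\varepsilon$ [5] |

*Table 1: Guarantees with one scalar parameter per variable.*

### 3.1 Methods over Product Distributions

Several schemes reviewed in [1] are separable lifts. The multilinear reformulation has no penalty, mean-field annealing [2] uses the negative Shannon entropy, and GFORS uses a quadratic penalty. Bounds on the mean-field approximation, such as those of Jain, Koehler and Risteski [3], concern the global optimum of the lifted problem. Caramanis et al. [4] obtain benign landscapes from exponential families, which need not be efficiently samplable.

### 3.2 Semidefinite Programming and Hardness

The SDP approach begins with Goemans and Williamson [5]. Logarithmic ratios for quadratic forms are due to [6, 7]. Section 4.3 borrows the use of biases of order $1/\sqrt k$, paired with their negatives, from the rounding algorithms for Max-$k$-CSP [11, 12].

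Improving the order $k/2^k$ is NP-hard [13]. It is Unique-Games-hard to improve the gain in the first row of Table 1, either in order [14] or in its leading constant [8]. The same holds for the SDP loss in the last row [15]. A proof of the Unique Games Conjecture has recently been announced [16]. These hardness results serve only to interpret our bounds, and no proof below uses them.

### 3.3 Landscape and Diffusion Methods

The closest work is that of Mei, Misiakiewicz, Montanari and Oliveira [17]. They assign a unit vector in $\mathbb R^r$ to each variable and show that every local maximum is within $(\mathrm{SDP}(A)+\mathrm{SDP}(-A))/(r-1)$ of the SDP value. We adopt their idea of testing the Hessian against an optimal SDP solution. Their bound is vacuous for scalar variables, and their vectors must still be rounded. Recursive spectral partitioning [18, 19] avoids vector variables and has ratio $0.614$ for Max-Cut.

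Modifying an objective to improve its local optima is the principle of non-oblivious local search [20]. Diffusions have been used to round a given SDP solution [21, 22], and the Gaussian process in Section 5.3 is related to that of Eldan and Naor [22]. Hessian steps under a moving potential have been analyzed for random spin glasses [23]. Here the instance is arbitrary, and the diffusion is never simulated: it only determines the penalty.

## 4 Certificates from a Fixed Discrepancy

### 4.1 Quadratic Objectives

Let $g(x)=\langle x,Ax\rangle$, where $A$ is symmetric with zero diagonal and is normalized by $\sum_{i,j}|A_{ij}|=1$. Then $G(\theta)=\langle\theta,A\theta\rangle$. Put $d_i=\sum_j|A_{ij}|$.

Linear terms can be included by multiplying them by one additional sign variable. Max-Cut is the case $A\le0$ entrywise, in which $(1+g(x))/2$ is the fraction of weight cut.

**Theorem 2.** *Take $w_i=2d_i/c$. Every $\eta$-stable point $\theta$ of the exit-time lift satisfies*
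$$G(\theta)\ \le\ \mathrm{OPT}\ \le\ \mathrm{SDP}(A)\ \le\ \kappa\,G(\theta)+\frac2c+\frac{(n+\kappa)\eta}2.$$

The same point therefore provides both a sampler and a closed-form bound on the optimum.

**Corollary 1.** *Use the weights of Theorem 2 with $\eta=0$.*

1. *If $\kappa$ is chosen so that $c=n\ln n$, every local minimizer satisfies $G(\theta)\ge\mathrm{SDP}(A)/((2+o(1))\ln n)$.*
2. *Suppose that a graph has a cut of relative weight at least $\frac12+\varepsilon$, and choose $\kappa$ so that $c=\varepsilon^{-1}\ln(1/\varepsilon)$. As $\varepsilon\to0$, every local minimizer samples cuts of expected relative weight at least*
$$\frac12+(1-o(1))\frac{\varepsilon}{2\ln(1/\varepsilon)}.$$

### 4.2 Optimality of the Exit-Time Penalty

Let $\psi$ be even, continuous on $[-1,1]$, and twice continuously differentiable on $(-1,1)$. It need not be convex. Call $\psi$ *$(\kappa,\delta)$-certifying* if, for every normalized $A$, every local minimizer of $-G(\theta)+2\sum_id_i\psi(\theta_i)$ satisfies $\mathrm{OPT}\le\kappa G(\theta)+\delta$.

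**Theorem 3.** *Let $\kappa>0$ and $0<\delta<1$.*

1. *A $(\kappa,\delta)$-certifying penalty exists if $\delta\ge2/\varphi_\kappa''(1)$. None exists if $\delta<1/\varphi_\kappa''(1)$.*
2. *If a positive multiple of $t^2$ or of the negative Shannon entropy is $(\kappa,\delta)$-certifying, then $\kappa=\Omega\big(1/(\delta\ln(1/\delta))\big)$ as $\delta\to0$.*

By (2), the exit-time penalty needs only $\kappa=2\ln(2/\delta)$. Changing the discrepancy thus improves the certified factor exponentially.

### 4.3 Objectives of Higher Arity

Let $g$ be a sum of nonnegative functions of at most $k$ variables each. This includes every weighted Boolean Max-$k$-CSP. After padding the scopes, expanding the truth tables and rescaling, we can write
$$g(x)=\sum_C\alpha_C\prod_{i\in C}\mathbb I(x_i=s_{C,i}),\qquad\alpha_C\ge0,\quad\sum_C\alpha_C=1.$$
Each conjunction $C$ has $k$ distinct variables and prescribed signs $s_{C,i}$.

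We lift the symmetrized payoff $\bar g(x)=(g(x)+g(-x))/2$ using small biases. Put $\rho=1/(4\sqrt k)$ and
$$G(\theta)=2^k\,\mathbb E_{\pi_{\rho\theta}}[\bar g],\qquad V(\theta)=\mathbb E_{\pi_{2\rho\theta}}[\bar g].\tag{4}$$
Given $\theta$, sample $x\sim\pi_{2\rho\theta}$ and return the better of $x$ and $-x$. The expected payoff is at least $V(\theta)$.

**Theorem 4.** *Take $G$ from (4) and $w_i=\frac1{27c}\sum_{C\ni i}\alpha_C$. Every $\eta$-stable point of the exit-time lift satisfies*
$$V(\theta)\ \le\ \mathrm{OPT}\ \le\ (14\kappa+4)\,\frac{2^k}{k}\,V(\theta)+\frac2c+\frac{27(n+\kappa)\eta}{k}.$$

We have not optimized the constants.

## 5 The Algorithms

### 5.1 Descent to a Stable Point

Two kinds of steps suffice. If the first-order test fails, replace $\theta$ by $e^{\pm\eta/L}\theta$, choosing the sign that gives descent. If the second-order test fails, move a distance $\eta/L$ along a corresponding eigenvector, oriented to have nonpositive slope.

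**Proposition 1.** *Let $\eta>0$. Suppose that $L\ge1$ bounds $\sup F-\inf F$, as well as $|\partial_s^2F(e^s\theta)|$ and $|\partial_s^3F(\theta+sv)|$ for unit vectors $v$, throughout the parameter space. From any starting point, at most $3L^3/\eta^3$ steps reach an $\eta$-stable point without increasing $F$.*

*For the exit-time lifts above, one may take $L=O(k^32^k+\|w\|_1(1+\kappa)^2e^{\kappa/2})$, with $k=2$ in the quadratic case. For the lift of Section 5.3, one may take $L=O(e^{2\tau})$.*

We work in real arithmetic and treat evaluations of the scalar penalties and eigenvector computations as polynomial-cost operations. For arity $k$, polynomial time means polynomial in the size of the truth tables.

**Remark 1.** The first and second derivatives of a multilinear extension are expectations of first and second differences of the payoff. They therefore have bounded sample estimators and can be computed in batches. The importance ratios that can cause exponential variance in [1] do not occur.

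### 5.2 Reweighting the Frozen Coordinates

The additive term $2/c$ arises because the weights must pay for every interaction that touches a frozen coordinate. It is enough to pay for the interactions that matter to the optimum. These are unknown, but suitable weights can be found by doubling, as in Clarkson's algorithm and the multiplicative weights method [24].

**Algorithm 1 (Reweighted Lift).**
*Input:* $\kappa$, $\eta$, a total weight $W$, and a number of rounds $T$.

1. Set $u_i=1$ for all $i\in[n]$.
2. For $t=1,\dots,T$:
   - find any $\eta$-stable point $\theta^t$ of the exit-time lift with weights $w=Wu/\|u\|_1$;
   - double $u_i$ for every frozen coordinate $i$ of $\theta^t$.
3. Return the point with the largest expected payoff ($G$ in the quadratic case, $V$ for arity $k$).

**Theorem 5.** *In the quadratic case, let $Q=\mathrm{SDP}(A)$ and $\beta\ge2+\mathrm{SDP}(-A)/\mathrm{SDP}(A)$. For arity $k$, let $Q=k\,\mathrm{OPT}/54$ and $\beta=2$. Fix $0<\gamma<1/3$ and suppose that*
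$$\kappa=\frac{2\ln(5\beta/\gamma^2)}{(1-\eta)^2},\qquad\frac{\gamma Q}2\le W\le\gamma Q,\qquad(n+\kappa)\eta\le2\gamma Q,\qquad T\ge\frac{5\beta\ln n}\gamma.$$
*Then the output of Algorithm 1 satisfies, respectively,*
$$G(\theta)\ge\frac{1-3\gamma}\kappa\,\mathrm{SDP}(A),\qquad V(\theta)\ge\frac{1-3\gamma}{14\kappa+4}\cdot\frac k{2^k}\,\mathrm{OPT}.$$

**Corollary 2.** *Polynomially many descent steps on product lifts give:*

1. *a $(2+o(1))\ln\chi$ approximation, as $\chi\to\infty$, for quadratic forms whose support graph has chromatic number $\chi$, and a constant factor for each fixed $\chi$;*
2. *an $\Omega(k/2^k)$ approximation for weighted Boolean Max-$k$-CSP.*

The first guarantee holds relative to $\mathrm{SDP}(A)$. Its bipartite case therefore proves Grothendieck's inequality using local minima in place of rounding.

### 5.3 Annealing for Nearly Satisfiable Instances

Return to the quadratic case. Read each entry $A_{ij}$ as a constraint $x_ix_j=\operatorname{sign}A_{ij}$ of weight $|A_{ij}|$. Every assignment violates weight at least
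$$\varepsilon:=\tfrac12\big(1-\mathrm{SDP}(A)\big).$$

We use the *probit* parameterization. The parameter space is $\mathbb R^n$, and the bits are independent with means $m(\theta_i)$, where $m=2\Phi-1$. The expected violated weight is $\ell(\theta)=\frac12(1-\langle m(\theta),Am(\theta)\rangle)$.

**Definition 4 (Annealed Lift).** Let $\xi$ be standard normal. For $\tau\ge0$, define
$$U_\tau(z)=e^{-\tau}\,\mathbb E\Big[1-m\Big(e^\tau z+\sqrt{(e^{2\tau}-1)/2}\;\xi\Big)^2\Big],$$
$$F_\tau(\theta)=-\langle m(\theta),Am(\theta)\rangle+\sum_id_i\big(m(\theta_i)^2+U_\tau(\theta_i)\big).$$

At $\tau=0$ the penalty is constant, and $F_0=2\ell$.

**Algorithm 2 (Annealed Lift).**
*Input:* an initial temperature $\tau_0>0$, a number of stages $T$, and $\eta$.

1. Set $\theta^{-1}=0$ and $\tau_t=\tau_0(1-t/T)$.
2. For $t=0,\dots,T$, find any $\eta$-stable point $\theta^t$ of $F_{\tau_t}$ with $F_{\tau_t}(\theta^t)\le F_{\tau_t}(\theta^{t-1})$.
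3. Return $\theta^T$.

**Theorem 6.** *For an absolute constant $C$, the output of Algorithm 2 satisfies*
$$\ell(\theta^T)\ \le\ \frac2\pi\Big(\arctan e^{-\tau_0}+\varepsilon\,(e^{\tau_0}-1)\Big)+Ce^{\tau_0}\Big(n\eta+\frac{\tau_0}T\Big).\tag{5}$$

The last term can be made inverse-polynomially small. With $e^{2\tau_0}=(1-\varepsilon)/\varepsilon$, the main term is
$$\frac2\pi\Big(\arcsin\sqrt\varepsilon+\sqrt{\varepsilon(1-\varepsilon)}-\varepsilon\Big)\ \le\ \frac4\pi\arcsin\sqrt\varepsilon.$$
If $\varepsilon$ is unknown, trying all multiples of $\zeta$ in $(0,\ln(1/\zeta)]$ for $\tau_0$ loses only an additive $O(\zeta)$.

With the single choice $e^{-\tau_0}=0.47$, the main term is at most $0.2798+0.718\varepsilon$. This gives a $0.72$ approximation for Max-Cut on all graphs. Finally, solving (5) for $\varepsilon$ turns the outcome of any run into a lower bound on the minimum violated weight.

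## 6 Conclusion

The discrepancy determines how much a local minimum of a lifted problem reveals. With the exit-time penalty, every local minimum certifies a global bound, and one parameter per variable is enough to reach approximation thresholds previously associated with SDP. Neither convexity nor closeness to the reference measure is needed.

The results have three limits. They treat binary variables without hard constraints. The running times are polynomial but have not been optimized. The annealed lift does not reach the ratio $0.878$, and we do not know whether a separable schedule can remove the factor of two in its loss.

## References

[1] N. Wei and J. Liang. Distributional lifting for discrete optimization. arXiv preprint, 2026.

[2] C. Peterson and B. Söderberg. A new method for mapping optimization problems onto neural networks. *Int. J. Neural Systems*, 1989.

[3] V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. *STOC*, 2019.

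[4] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Optimizing solution-samplers for combinatorial problems. *NeurIPS*, 2023.

[5] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[6] A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.

[7] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.

[8] R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. *STOC*, 2008.

[9] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[10] N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. *Invent. Math.*, 2006.

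[11] G. Hast. Approximating Max $k$CSP: outperforming a random assignment with almost a linear factor. *ICALP*, 2005.

[12] M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms*, 2009.

[13] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.

[14] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 2009.

[15] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[16] OpenAI. The Unique Games Theorem. Preprint, 2026.

[17] S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[18] L. Trevisan. Max Cut and the smallest eigenvalue. *SIAM J. Comput.*, 2012.

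[19] J. Soto. Improved analysis of a Max-Cut algorithm based on spectral partitioning. *SIAM J. Discrete Math.*, 2015.

[20] S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 1998.

[21] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. *SODA*, 2020.

[22] R. Eldan and A. Naor. Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615, 2019.

[23] D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. *SODA*, 2025.

[24] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

## Appendix A. Mathematical Proofs

Throughout, $\varphi=\varphi_\kappa$.

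### Proof of Theorem 1

The matrix $X_{SS}$ is positive semidefinite with trace at most $n$. The second-order test gives $\langle\nabla^2F(\theta)_{SS},X_{SS}\rangle\ge-n\eta$, that is,
$$\tfrac12\langle\nabla^2G(\theta)_{SS},X_{SS}\rangle\le\sum_{i\in S}w_i\varphi''(\theta_i)+\tfrac12n\eta.$$
For $i\in B$ we have $\varphi''(\theta_i)\ge c$. Hence, by (1), the left side of (3) is at most
$$\sum_{i\in[n]}w_i\varphi''(\theta_i)+\tfrac12n\eta=\|w\|_1+\kappa\sum_iw_i\theta_i\varphi'(\theta_i)+\tfrac12n\eta.$$
The first-order test says that $2\sum_iw_i\theta_i\varphi'(\theta_i)\le\langle\nabla G(\theta),\theta\rangle+\eta$. Substituting proves (3). ∎

### Proof of Theorem 2

The first two inequalities hold because $G(\theta)$ is an expected payoff and $xx^\top\in\mathcal E$.

For the third, let $X$ attain $\mathrm{SDP}(A)$. The entries of $A$ with an index in $B$ have total absolute value at most $2d(B)$, and $|X_{ij}|\le1$. Therefore
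$$\mathrm{SDP}(A)\le\langle A_{SS},X_{SS}\rangle+2d(B)=\tfrac12\langle\nabla^2G_{SS},X_{SS}\rangle+c\,w(B).$$
Apply Theorem 1 with $\|w\|_1=2/c$ and $\langle\nabla G(\theta),\theta\rangle=2G(\theta)$. ∎

### Proof of Corollary 1

By (2), $\kappa\le2\ln c$. Whenever $\mathrm{SDP}(A)\ge 2/c$, Theorem 2 gives
$$G(\theta)\ge\frac{\mathrm{SDP}(A)-2/c}{2\ln c}.$$

The edges of the complete graph split into at most $n$ matchings. One of them carries at least a $1/n$ fraction of the absolute weight. Satisfy its edges, flip each matched pair jointly and independently at random, and assign the other variables at random. The expected payoff is at least $1/n$. Thus $\mathrm{SDP}(A)\ge1/n$, which proves the first claim.

For the second claim, use $\mathrm{SDP}(A)\ge2\varepsilon$ and the fact that the expected cut is $(1+G(\theta))/2$. ∎

### Proof of Theorem 3

Existence follows from Theorem 2 with $\psi=2\varphi/\varphi''(1)$. The negative statements use one family of instances.

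*The instances.* Let $0\le\lambda\le\nu\le1$ with $\nu>0$. Let $K$ and $E$ be symmetric $4\times4$ matrices whose only nonzero entries above the diagonal are
$$K_{12}=K_{34}=\frac{\nu+\lambda}2,\qquad K_{23}=K_{14}=\frac{\nu-\lambda}2,\qquad E_{13}=E_{24}=1.$$
The eigenvalues of $K$ are $\pm\nu$ and $\pm\lambda$. The all-ones vector has eigenvalue $\nu$, and $y=(1,1,-1,-1)$ has eigenvalue $\lambda$.

For $N$ a large power of two, let $J$ be the $N\times N$ all-ones matrix. Let $H$ be the Kronecker product of a symmetric Hadamard matrix of order $N/2$ with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Then $H$ has entries $\pm1$, zero row sums and norm $\sqrt{2N}$. Put
$$n=4N,\qquad M=\frac{K\otimes J+(1-\nu)E\otimes H}N,\qquad A=\frac Mn.$$

The matrix $A$ has zero diagonal and $d_i=1/n$. On block-constant vectors, $M$ acts as $K$. On their orthogonal complement, its norm is at most $\sqrt{2/N}$. For large $N$, the largest eigenvalue of $M$ is therefore $\nu$, and $\mathrm{OPT}=\nu$. The point $\theta=\mu\,y\otimes\mathbf 1$ satisfies $M\theta=\lambda\theta$ and $G(\theta)=\lambda\mu^2$.

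Suppose that $\psi$ is $(\kappa,\delta)$-certifying. We obtain two facts.

**(a)** *If $0\le\mu<1$, $\psi'(\mu)=\lambda\mu$ and $\psi''(\mu)>\nu$, then $\nu\le\delta+\kappa\lambda\mu^2$.*

Indeed, the gradient of the lifted objective vanishes at $\theta$. Its Hessian $\frac2n(\psi''(\mu)I-M)$ is positive definite, so $\theta$ is a local minimizer.

**(b)** *If $\lambda\in[0,1]$ and $\lambda>\sup_{(0,1)}\psi'$, then $1\le\delta+\kappa\lambda$.*

Take $\mu=\nu=1$. Moving the coordinates inward by amounts $t_i\ge0$ increases the lifted objective by at least $\frac2n(\lambda-\sup\psi')\sum_it_i-O(\|t\|^2)$. Again $\theta$ is a local minimizer.

Since $\delta<1$, fact (a) with $\mu=\lambda=0$ gives $\psi''(0)\le\delta$.

*Part 1.* Suppose that $\delta\varphi''(1)<1$. Choose $\delta'>\delta$ with $\delta'\varphi''(1)<1$. Then $\psi'<\delta'\varphi'$ immediately to the right of $0$.

Suppose that equality first occurs at some $\mu\in(0,1)$, and put $\lambda=\psi'(\mu)/\mu$. At that point,
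$$\psi''(\mu)\ge\delta'\varphi''(\mu)=\delta'+\kappa\lambda\mu^2.$$
Because $\varphi''$ is strictly increasing, $0<\lambda<\delta'\varphi''(\mu)<1$. Taking $\nu$ slightly below $\delta'\varphi''(\mu)$ contradicts (a).

Hence $\sup\psi'\le\delta'\varphi'(1)<1$. Letting $\lambda$ decrease to $\delta'\varphi'(1)$ in (b) gives
$$1\le\delta+\kappa\delta'\varphi'(1)<\delta'\varphi''(1)<1,$$
a contradiction.

*Part 2.* In both cases write $a=\psi''(0)$, so that $0<a\le\delta$. For $\psi(t)=at^2/2$, fact (b) gives $1\le\delta+\kappa\delta$.

For the Shannon penalty, $\psi'(t)=a\operatorname{artanh}t$. Take $\mu^2=1-a/2$. Then $\psi''(\mu)=2$ and $\psi'(\mu)\le\frac a2\ln(8/a)$. For small $\delta$ we have $\lambda=\psi'(\mu)/\mu\le1$, so (a) with $\nu=1$ gives $1\le\delta+\frac{\kappa\delta}2\ln(8/\delta)$. ∎

### Proof of Theorem 4

The inequality $V(\theta)\le\mathrm{OPT}$ is immediate. For the other, fix $\theta$ and a conjunction $C$. Put $a_i=\rho s_{C,i}\theta_i$ for $i\in C$, and define
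$$z=\sum_{i\in C}a_i,\qquad P^\pm=\prod_{i\in C}(1\pm a_i),\qquad h(t)=\frac12\prod_{i\in C}(1+ta_i)+\frac12\prod_{i\in C}(1-ta_i).$$
The conjunction contributes $\alpha_Ch(1)$ to $G(\theta)$, $\alpha_Ch'(1)$ to $\langle\nabla G(\theta),\theta\rangle$, and $\alpha_Ch(2)$ to $2^kV(\theta)$.

*Values.* We have $|a_i|\le1/4$ and $\sum_ia_i^2\le1/16$. The inequalities $y-y^2\le\ln(1+y)\le y$, valid for $|y|\le1/2$, give
$$\tfrac{15}{16}\le h(1)\le\cosh z,\qquad h(2)\ge\tfrac34\cosh2z.$$
In particular, $h(1)\le\frac43h(2)$.

*Radial derivative.* Since $y/(1+y)\le y$ for $y>-1$, and $|z|\le e^{|z|-1}$,
$$h'(1)\le\frac{(P^+-P^-)z}2\le\frac{|z|e^{|z|}}2\le\frac{\cosh2z}e\le\frac{h(2)}2.$$
Summing over conjunctions,
$$\langle\nabla G(\theta),\theta\rangle\le\tfrac12\,2^kV(\theta).\tag{6}$$

*Curvature.* Let $x^*$ be optimal. Let $v$ equal $x^*$ on $S$ and zero on $B$. The second derivative of $P^\pm$ in the direction $v$ is
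$$P^\pm\rho^2\left[\Big(\sum_{i\in C\cap S}\frac{s_{C,i}x_i^*}{1\pm a_i}\Big)^2-\sum_{i\in C\cap S}\frac1{(1\pm a_i)^2}\right].$$
As $3/4\le1\pm a_i\le5/4$, this is always at least $-P^\pm/9$. If $x^*$ satisfies $C$ and $r=|C\cap S|$, it is at least $P^\pm\big(\frac{r^2}{25k}-\frac19\big)$.

Average over the two signs. Use $\frac{15}{16}\le h(1)\le\frac43h(2)$, together with
$$\frac12\cdot\frac{15}{16}\cdot\frac{r^2}{25k}\ge\frac{r^2}{54k}\ge\frac{k-2|C\cap B|}{54}.$$
Summing over conjunctions yields
$$\tfrac12\langle v,\nabla^2G(\theta)v\rangle\ \ge\ \frac{k\,\mathrm{OPT}}{54}-b(B)-\frac4{54}\,2^kV(\theta),\tag{7}$$
where
$$b_i=\frac1{27}\sum_{C\ni i,\ x^*\text{ satisfies }C}\alpha_C,\qquad\|b\|_1=\frac{k\,\mathrm{OPT}}{27}.$$
Inequalities (6) and (7) hold for every $\theta$ and do not depend on $w$.

For the weights in the theorem, $cw_i\ge b_i$ and $\|w\|_1=k/(27c)$. Theorem 1 with $X=x^*x^{*\top}$ gives
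$$\frac{k\,\mathrm{OPT}}{54}\le\frac k{27c}+\Big(\frac\kappa4+\frac4{54}\Big)2^kV(\theta)+\frac{(n+\kappa)\eta}2.$$
Multiply by $54/k$. ∎

### Proof of Proposition 1

If the first-order test fails, Taylor's theorem in $s$ shows that the radial step decreases $F$ by at least $\eta^2/(2L)$. On the cube this step always shrinks $\theta$, so it is feasible.

If the second-order test fails, the eigenvector is supported on $S$. A step of length $\eta/L\le\eta$ is therefore feasible. It decreases $F$ by at least
$$\frac\eta2\Big(\frac\eta L\Big)^2-\frac L6\Big(\frac\eta L\Big)^3=\frac{\eta^3}{3L^2}.$$
Every step gains at least this amount, and the total decrease is at most $L$. This proves the step count.

For the exit-time lifts, $G$ is a polynomial of degree at most $k$ whose coefficients have absolute sum at most $2^k$. Also $|\varphi'|\le e^{\kappa/2}$ on $[-1,1]$, and (1) bounds the next two derivatives by $O((1+\kappa)^2e^{\kappa/2})$. This gives the first value of $L$.

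For the annealed lift, $m'$ and $u=1-m^2$ are Schwartz functions. Put $s=\sqrt{(e^{2\tau}-1)/2}\le e^\tau$. Differentiating under the expectation gives $|U_\tau^{(j)}|=O(e^{(j-1)\tau})$ for $j\le3$. The inequality $|e^\tau z|\le|e^\tau z+s\xi|+s|\xi|$ gives the same bound for $|z^jU_\tau^{(j)}(z)|$. Since $\sum_{i,j}|A_{ij}|=\sum_id_i=1$, we may take $L=O(e^{2\tau})$. ∎

### Proof of Theorem 5

Define $Y(\theta)=\kappa G(\theta)$ in the quadratic case, and $Y(\theta)=\frac{14\kappa+4}{54}2^kV(\theta)$ for arity $k$. We must show that $Y(\theta^t)\ge(1-3\gamma)Q$ for some $t$. Let $w^t$ and $B_t$ be the weights and the frozen set in round $t$.

*Step 1.* We claim that there is a fixed vector $b\ge0$ with $\|b\|_1\le\beta Q$ such that every round satisfies
$$Y(\theta^t)\ge(1-2\gamma)Q-b(B_t).\tag{8}$$
The hypotheses give $W+\frac12(n+\kappa)\eta\le2\gamma Q$. For arity $k$, the claim then follows from (3), (6) and (7).

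In the quadratic case, let $X$ attain $\mathrm{SDP}(A)$ and put $q_i=\sum_jA_{ij}X_{ij}$. Negating row and column $i$ of $X$ preserves feasibility and changes the objective by $-4q_i$. Hence $q_i\ge0$, and $\sum_iq_i=Q$.

By SDP duality, there is a diagonal matrix $\Lambda\succeq-A$ with trace $\mathrm{SDP}(-A)$. Its entries are nonnegative because $A$ has zero diagonal. For any partition $[n]=S\cup B$,
$$\langle A_{SS},X_{SS}\rangle=Q-2q(B)+\langle A_{BB},X_{BB}\rangle\ge Q-\sum_{i\in B}(2q_i+\Lambda_{ii}).$$
Take $b_i=2q_i+\Lambda_{ii}$. Then $\|b\|_1\le\beta Q$, and (3) gives (8).

*Step 2.* Suppose that $Y(\theta^t)<(1-3\gamma)Q$ for every $t$. The function $G$ is multilinear, so its Hessian has zero diagonal. In both cases, $\frac\kappa2\langle\nabla G(\theta),\theta\rangle\le Y(\theta)$. Theorem 1 with $X=I$ therefore gives
$$c\,w^t(B_t)\le2\gamma Q+Y(\theta^t)\le Q.$$
By (2), $c\ge5\beta/\gamma^2$. Together with $W\ge\gamma Q/2$, this implies $w^t(B_t)/W\le2\gamma/(5\beta)$.

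Round $t$ multiplies $\|u\|_1$ by $1+w^t(B_t)/W$. If coordinate $i$ is frozen in $N_i$ rounds, then $2^{N_i}\le n\exp(2\gamma T/(5\beta))$. The choice of $T$ gives
$$\frac{N_i}T\le\frac{3\gamma}{5\beta\ln2}\le\frac\gamma\beta.$$
Thus the average of $b(B_t)$ over the rounds is at most $\gamma Q$. Averaging (8) shows that the mean of $Y(\theta^t)$ is at least $(1-3\gamma)Q$, a contradiction. ∎

### Proof of Corollary 2

Fix a proper $\chi$-coloring of the support graph. Let $Z_{ij}=1$ when $i$ and $j$ have the same color, and $Z_{ij}=-1/(\chi-1)$ otherwise. This is a Gram matrix of vertices of a regular simplex, so $Z\in\mathcal E$.

If $X'$ attains $\mathrm{SDP}(-A)$, then $X'\odot Z\in\mathcal E$ and $\langle A,X'\odot Z\rangle=\mathrm{SDP}(-A)/(\chi-1)$. Hence every $\beta\ge\chi+1$ is admissible in Theorem 5.

Try all powers of two $\beta$ between $2$ and $2n+2$, with $\gamma=1/(4+\ln\beta)$. Since $1/n\le Q\le1$, trying $O(\log n)$ values of $W$ includes an admissible one, and an inverse-polynomial $\eta$ suffices. For $\chi+1\le\beta\le2\chi+2$, the factor $\kappa/(1-3\gamma)$ is $(2+o(1))\ln\chi$, and it is bounded for fixed $\chi$.

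For arity $k$, take $\gamma=1/6$, so that $\kappa=O(1)$. Since $2^{-k}\le\mathrm{OPT}\le1$, it suffices to try $O(k)$ values of $W$, with $1/\eta$ polynomial in $n$ and $2^k$.

In both cases, Proposition 1 bounds the number of steps by a polynomial. ∎

### Proof of Theorem 6

Let $\sigma=m'$. Then $\sigma'(z)=-z\sigma(z)$ and $0<\sigma^2\le2/\pi$. Write $s_{ij}=\operatorname{sign}A_{ij}$ and
$$\Delta(\theta)=\frac12\sum_{i,j}|A_{ij}|\big(m(\theta_i)-s_{ij}m(\theta_j)\big)^2.$$
Then $F_\tau(\theta)=\Delta(\theta)+\sum_id_iU_\tau(\theta_i)\ge0$.

Let $X$ attain $\mathrm{SDP}(A)$, and define the operators
$$\mathcal L=\tfrac12\partial_z^2+z\,\partial_z,\qquad\mathcal L_X=\tfrac12\sum_{i,j}X_{ij}\partial_i\partial_j+\sum_i\theta_i\partial_i.$$
On functions of a single coordinate, $\mathcal L_X$ acts as $\mathcal L$.

*Step 1: a two-point inequality.* For all real $a$ and $b$,
$$(\sigma(b)-\sigma(a))^2+(m(b)-m(a))(b\sigma(b)-a\sigma(a))\le(m(b)-m(a))^2.\tag{9}$$
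By symmetry, assume $a<b$, and put $M_j=\int_a^bz^j\sigma(z)\,dz$. Then
$$m(b)-m(a)=M_0,\qquad\sigma(b)-\sigma(a)=-M_1,\qquad b\sigma(b)-a\sigma(a)=M_0-M_2.$$
So (9) is the Cauchy–Schwarz inequality $M_1^2\le M_0M_2$.

*Step 2: growth of $\Delta$.* Fix $i,j$ with $A_{ij}\ne0$, and put $a=\theta_i$ and $b=s_{ij}\theta_j$. We have $\mathcal Lm(z)=z\sigma(z)/2$. Since $m$ is odd and $\sigma$ is even,
$$\begin{aligned}\mathcal L_X\big(m(\theta_i)-s_{ij}m(\theta_j)\big)^2={}&(\sigma(b)-\sigma(a))^2+(m(b)-m(a))(b\sigma(b)-a\sigma(a))\\&+2(1-s_{ij}X_{ij})\,\sigma(a)\sigma(b).\end{aligned}$$
Apply (9) and sum over $i,j$. Using $1-s_{ij}X_{ij}\ge0$ and $\sum_{i,j}|A_{ij}|(1-s_{ij}X_{ij})=2\varepsilon$, we obtain
$$\mathcal L_X\Delta\le\Delta+\frac{4\varepsilon}\pi.\tag{10}$$

*Step 3: change of temperature.* The semigroup generated by $\mathcal L$ is
$$P_\tau u(z)=\mathbb E\,u\Big(e^\tau z+\sqrt{(e^{2\tau}-1)/2}\;\xi\Big).$$
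With the Schwartz function $u=1-m^2$, we have $U_\tau=e^{-\tau}P_\tau u$. Consequently,
$$\partial_\tau U_\tau=(\mathcal L-1)U_\tau,\qquad|\partial_\tau^2U_\tau|\le C_0:=\sup_z|(\mathcal L-1)^2u(z)|<\infty.$$

At an $\eta$-stable point of $F_\tau$, we have $\mathcal L_XF_\tau\ge-(n/2+1)\eta$. At such a point, (10) gives
$$-\partial_\tau F_\tau=\sum_id_iU_\tau(\theta_i)+\mathcal L_X\Delta-\mathcal L_XF_\tau\le F_\tau+\frac{4\varepsilon}\pi+\Big(\frac n2+1\Big)\eta.\tag{11}$$

*Step 4: iteration.* Put
$$h=\frac{\tau_0}T,\qquad E_t=F_{\tau_t}(\theta^t),\qquad r=\frac{4\varepsilon}\pi+\Big(\frac n2+1\Big)\eta+\frac{C_0h}2.$$
The descent condition, Taylor's theorem in $\tau$ and (11) imply
$$E_{t+1}\le F_{\tau_t-h}(\theta^t)\le E_t+h(E_t+r).$$
Hence $E_T+r\le e^{\tau_0}(E_0+r)$. Since $E_0\le F_{\tau_0}(0)=e^{-\tau_0}P_{\tau_0}u(0)$,
$$2\ell(\theta^T)=E_T\le P_{\tau_0}u(0)+r\,(e^{\tau_0}-1).\tag{12}$$

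It remains to evaluate the first term. Let $Z$ be centered normal with variance $(e^{2\tau_0}-1)/2$, and let $\xi_1,\xi_2$ be independent standard normals. The variables $Z+\xi_1$ and $Z+\xi_2$ have correlation $\tanh\tau_0$. Sheppard's formula states that the signs of two centered jointly normal variables with correlation $p$ have expected product $\frac2\pi\arcsin p$. Thus
$$\mathbb E\,m(Z)^2=\mathbb E\big[\operatorname{sign}(Z+\xi_1)\operatorname{sign}(Z+\xi_2)\big]=\frac2\pi\arcsin(\tanh\tau_0).$$
It follows that
$$P_{\tau_0}u(0)=\frac2\pi\arccos(\tanh\tau_0)=\frac4\pi\arctan e^{-\tau_0}.$$
Substituting into (12) proves (5). ∎
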